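# Deadline Spectra of Metric Equilibrium Logic over Finite Timed Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Metric Temporal Logic, a specification that can be met with one deadline can be met with any later deadline. This fails in Metric Equilibrium Logic, the basis of metric Answer Set Programming, because a later deadline may destroy the minimality of a model. We determine exactly how it fails over finite strict timed traces. Consider a finite metric theory together with $k$ rules $\Box(\alpha_i\to\Diamond_{\le n}\beta_i)$ that share the deadline $n$. Its *spectrum* is the set of all $n$ for which there is an equilibrium model. We prove that the spectra are exactly the ultimately periodic sets for $k=1$, the sets that are context-sensitive in binary notation for $k=2$, and the sets recognizable in nondeterministic space $O(n^{k-2})$ for $k\ge3$. The existence of a feasible deadline is decidable for one rule and undecidable for two. If the deadline is the only time bound in the theory, then, for any number of rules, every plan can be rescheduled for any later deadline, and the plans that are feasible for some deadline form an effectively regular language.

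## 1 Introduction

Time bounds are often the least certain part of a dynamic specification. We may know that a machine must be cleaned after use, but not how soon. When the specification has no solution, a natural reaction is to allow more time and try again.

Metric Equilibrium Logic (MEL; Becker et al. 2024) combines such time bounds with the non-monotonic semantics of Answer Set Programming (ASP). It adds the operators of Metric Temporal Logic (MTL; Koymans 1990) to Equilibrium Logic (Pearce 1997) and interprets them over traces whose states carry time stamps. Adapting an example of Becker et al., we can require cleaning within $n$ time units by the *deadline rule*

$$\Box(\mathit{use}\to\Diamond_{\le n}\,\mathit{clean}).\tag{1}$$

Their Proposition 9 shows that enlarging the interval of an eventuality weakens it in the monotonic logic underlying MEL. So every model of (1) remains a model when $n$ grows. An equilibrium model, however, must also be minimal, and a larger $n$ may turn a smaller trace into a model. Allowing more time can therefore remove solutions as well as add them.

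In this paper, we ask which sets of numbers can be the set of feasible deadlines of a theory. We call this set its *spectrum*. We consider finite strict traces and theories in which $k$ deadline rules share the bound $n$, while all other intervals are fixed. The answer is determined by $k$:

| Deadline rules | Spectra | Existence of a feasible deadline |
|---|---|---|
| $k=1$ | ultimately periodic sets | decidable |
| $k=2$ | $\mathrm{NSPACE}(\log n)$ | undecidable |
| $k\ge3$ | $\mathrm{NSPACE}(n^{k-2})$ | undecidable |

For instance, some theory with two rules like (1) has an equilibrium model exactly when the deadline is prime, and no theory with one such rule does. We also show that these effects need a second time bound besides $n$. Without one, the freedom to choose time stamps restores both monotonicity and decidability.

Section 2 recalls MEL, defines spectra and gives an example. Section 3 states the main results. Section 4 translates the problem into one about automata and presents the normal form behind the upper bounds. Sections 5 and 6 discuss related work and open questions. All proofs are given in Appendix A.

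## 2 Metric Equilibrium Logic with Deadlines

We follow Becker et al. (2024) and write $[a..b]$, $[a..b)$ and $(a..b)$ for intervals of natural numbers. *Metric formulas* over a finite set $\mathcal A$ of atoms are built with $\bot,\wedge,\vee,\to$, the future operators $\circ_I,\mathbin{\mathbb U_I},\mathbin{\mathbb R_I}$ and the past operators $\bullet_I,\mathbin{\mathbf S_I},\mathbin{\mathbf T_I}$. Here $I=[a..b)$ with $b\le\omega$. The subindex $[0..\omega)$ is omitted, and ${\le}n$ and ${\ge}n$ stand for $[0..n]$ and $[n..\omega)$. A formula without subindices is *temporal*.

A *timed HT-trace* $\mathbf M=(\langle\mathbf H,\mathbf T\rangle,\tau)$ of length $\lambda$ consists of sets $H_j\subseteq T_j\subseteq\mathcal A$ and times $\tau(j)\in\mathbb N$ for $j\in[0..\lambda)$, with $\tau(0)=0$. **Throughout, traces are finite and strict:** $1\le\lambda<\omega$ and $\tau$ is strictly increasing. The trace is *total* if $\mathbf H=\mathbf T$; otherwise we write $\mathbf H<\mathbf T$. Satisfaction is classical for $\bot,\wedge,\vee$, and

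1. $\mathbf M,j\models p$ iff $p\in H_j$;
2. $\mathbf M,j\models\varphi\to\psi$ iff $\mathbf M',j\models\varphi$ implies $\mathbf M',j\models\psi$ for each $\mathbf M'\in\{\mathbf M,(\langle\mathbf T,\mathbf T\rangle,\tau)\}$;
3. $\mathbf M,j\models\circ_I\varphi$ iff $j+1<\lambda$, $\tau(j+1)-\tau(j)\in I$ and $\mathbf M,j+1\models\varphi$;
4. $\mathbf M,j\models\varphi\mathbin{\mathbb U_I}\psi$ iff, for some $l\in[j..\lambda)$ with $\tau(l)-\tau(j)\in I$, $\psi$ holds at $l$ and $\varphi$ holds throughout $[j..l)$;
5. $\mathbf M,j\models\varphi\mathbin{\mathbb R_I}\psi$ iff, for all such $l$, $\psi$ holds at $l$ or $\varphi$ holds somewhere in $[j..l)$.

The past operators are the mirror images of these. We use the abbreviations $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, $\Diamond_I\varphi=\top\mathbin{\mathbb U_I}\varphi$, $\Box_I\varphi=\bot\mathbin{\mathbb R_I}\varphi$, $\mathsf I=\neg{\bullet}\top$ (initial) and $\mathsf F=\neg{\circ}\top$ (final). Satisfaction is *persistent*: whatever holds at $j$ in $\mathbf M$ holds at $j$ in $(\langle\mathbf T,\mathbf T\rangle,\tau)$ (Becker et al. 2024, Proposition 3).

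A *model* of a theory satisfies all its formulas at $0$. A total model $(\langle\mathbf T,\mathbf T\rangle,\tau)$, written $(\mathbf T,\tau)$ for short, is an *equilibrium model* if there is no model $(\langle\mathbf H,\mathbf T\rangle,\tau)$ with $\mathbf H<\mathbf T$.

**Definition 1 (Deadline theory, spectrum).** A *deadline theory* $\Theta$ with $k\ge1$ rules consists of a finite metric theory $\Gamma$ and metric formulas $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. For $n\in\mathbb N$, let

$$\Theta(n)=\Gamma\cup\{\Box(\alpha_i\to\Diamond_{\le n}\beta_i)\mid i\in[1..k]\}.$$

The *spectrum* of $\Theta$ is the set of all $n$ such that $\Theta(n)$ has an equilibrium model.

The formulas in $\Gamma$ and the $\alpha_i,\beta_i$ may contain arbitrary intervals, but these do not depend on $n$.

Our lower bounds only need logic programs. We call $\Theta$ *plain* if the $\alpha_i,\beta_i$ are atoms and $\Gamma$ consists of the constraint

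$$\Box\neg{\circ_{\ge2}}\top\tag{2}$$

and temporal rules $\Box(B\to A)$. In these rules, $A$ is a possibly empty disjunction of atoms, and $B$ is a conjunction of formulas $a$, $\neg a$, $\bullet a$, $\circ a$, $\mathsf I$, $\mathsf F$ with $a$ an atom. Constraint (2) makes every step last one time unit.

As an example, take (1) and (2) together with

$$\mathit{use},\qquad\Box(\mathsf F\to\mathit{use}),\qquad\Box(\circ\mathsf F\wedge\neg\mathit{clean}\to\bot),\tag{3}$$

$$\mathit{even},\quad\Box(\bullet\mathit{even}\to\mathit{odd}),\quad\Box(\bullet\mathit{odd}\to\mathit{even}),\quad\Box(\mathsf F\wedge\mathit{even}\to\bot).\tag{4}$$

By (4), the length $\lambda$ is even. By (3), the machine is used in the first and the last state, so it is cleaned in the last state. The constraint in (3) demands another cleaning in state $\lambda-2$ but does not derive it. Only the first use can justify that cleaning.

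If $\lambda-2>n$, that cleaning comes too late to serve the first use. If $\lambda-2<n$, it is redundant, because the final cleaning already serves the first use. If $\lambda-2=n$, the two cleanings yield an equilibrium model. The spectrum is thus the set of even numbers, and relaxing any feasible deadline by one unit destroys all solutions.

## 3 Deadline Spectra

A set $S\subseteq\mathbb N$ is *ultimately periodic* if there are a threshold $n_0$ and a period $\pi\ge1$ such that $n\in S\Leftrightarrow n+\pi\in S$ for all $n\ge n_0$. We write $S\in\mathrm{NSPACE}(f(n))$ if a nondeterministic Turing machine with read-only input accepts $\{1^n\mid n\in S\}$ using $O(f(n))$ work cells. Space is thus measured in the *value* of the deadline. Since nondeterministic linear space captures the context-sensitive languages (Kuroda 1964), we have $S\in\mathrm{NSPACE}(\log n)$ iff the binary expansions of the members of $S$ form a context-sensitive language.

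**Theorem 1 (Spectrum Theorem).** *Over finite strict traces, the spectra of deadline theories with $k$ rules are exactly*

1. *the ultimately periodic sets, if $k=1$;*
2. *the sets in $\mathrm{NSPACE}(\log n)$, if $k=2$;*
3. *the sets in $\mathrm{NSPACE}(n^{k-2})$, if $k\ge3$.*

*Each of these sets is the spectrum of a plain theory with $k$ rules. For $k=1$, a finite description of the spectrum can be computed from the theory.*

A modeler may ask whether some deadline is feasible, and whether relaxing a feasible deadline is always safe. The next result locates the border of decidability for both questions.

**Corollary 1.** *For deadline theories with one rule, it is decidable whether the spectrum is non-empty and whether it is upward closed. For two rules, these problems are $\Sigma^0_1$-complete and $\Pi^0_1$-complete, respectively, even for plain theories.*

Moreover, deadline rules cannot in general be merged, whatever auxiliary atoms and fixed metric formulas are added.

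**Corollary 2.** *For each $k\ge1$, the spectra of theories with $k$ rules are closed under union, intersection and complement. They form a proper subclass of the spectra of theories with $k+1$ rules.*

### Temporal backgrounds

The example in Section 2 relies on (2), which ties time to the number of steps. We call $\Theta$ *temporal* if $\Gamma$ and all $\alpha_i,\beta_i$ are temporal, so that $n$ is the only time bound. A *plan for $n$* is a trace $\mathbf T$ such that $(\mathbf T,\tau)$ is an equilibrium model of $\Theta(n)$ for some $\tau$.

**Theorem 2 (Rescheduling).** *Let $\Theta$ be a temporal deadline theory with any number of rules. Over finite strict traces:*

1. *Every plan for $n$ is a plan for $n+1$.*
2. *The traces that are plans for some $n$ form a regular language over $2^{\mathcal A}$, and an automaton for it can be computed from $\Theta$.*

*Hence the spectrum is empty or of the form $[n_0..\omega)$, and one can decide which case holds and compute $n_0$.*

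The reason for the second part is that every trace has a best schedule. In it, two states lie within the deadline of each other only if the deadline rules force them to. Comparing Theorem 2 with Corollary 1, we see that the single constraint (2) makes the difference between decidability and undecidability.

## 4 Translation into Automata with Busy States

We first replace timed traces by words with one letter per time unit. Let $M=\{p_1,q_1,\dots,p_k,q_k\}$ be a set of *marks*, where $p_i$ stands for a request of rule $i$ and $q_i$ for an answer. A sequence $\mu_0\dots\mu_{L-1}$ of subsets of $M$ is *$n$-timely* if, whenever $p_i\in\mu_a$, there is $b\in[a..a+n]$ with $b<L$ and $q_i\in\mu_b$.

**Definition 2 (System).** A *$k$-system* $(\Sigma,t,E)$ consists of a finite alphabet $\Sigma$, a map $t:\Sigma\to2^M$ and a regular language $E\subseteq(\Sigma\times2^M)^+$. We regard the members of $E$ as pairs $(w,\mu)$ and require that $\mu$ is a *marking* of $w$, that is, $\mu_j\subseteq t(w_j)$ for all $j$.

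A word $w\in\Sigma^+$ is *$n$-good* if its *full marking* $t(w)$ is $n$-timely and no $\mu$ with $(w,\mu)\in E$ is $n$-timely. The *spectrum* of the system is the set of all $n$ for which an $n$-good word exists.

The word $w$ plays the role of $\mathbf T$, and its markings in $E$ play the role of the smaller traces $\mathbf H$.

**Proposition 1.** *From a deadline theory with $k$ rules, one can compute a $k$-system with the same spectrum.*

**Proposition 2.** *From a $k$-system, one can compute a plain deadline theory with $k$ rules and the same spectrum.*

The lower bounds can now be stated for systems. For $k\ge2$, the construction uses one rule to divide time into frames of equal length. The other rules verify counters and, for $k\ge3$, address a memory.

**Proposition 3.** *Every set in the class that Theorem 1 lists for $k$ is the spectrum of a $k$-system.*

For the upper bounds, fix a $k$-system. A word of length $L$ has *positions* $0,\dots,L-1$ and *cuts* $0,\dots,L$, where position $j$ lies between cuts $j$ and $j+1$. The cuts of a factor include both of its ends. Under a marking $\mu$, a cut is *$i$-busy* if a request of rule $i$ is pending there, and *$i$-free* otherwise. Formally, cut $0$ is $i$-free, and

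$$\text{cut }j+1\text{ is }i\text{-busy}\iff q_i\notin\mu_j\ \text{ and }\ (p_i\in\mu_j\text{ or cut }j\text{ is }i\text{-busy}).$$

We use two finite automata over $\Sigma$.

- The deterministic automaton $\mathfrak A$ tracks the set of busy indices under the full marking, and accepts if this set ends up empty. Its run on a word is the *there-run*.
- The nondeterministic automaton $\mathfrak B$, with state set $Q$, guesses a marking, tracks its busy indices and simulates an automaton for $E$. It accepts if that automaton accepts and no index is busy. Its runs are the *here-runs*.

An *$i$-stretch* of a run is a maximal interval of $i$-busy cuts. A run is *$n$-timely* if each of its stretches has at most $n$ cuts. A request at position $a$ whose first answer is at position $b$ makes the $b-a$ cuts $a+1,\dots,b$ busy. Also, if the there-run is $i$-busy at cut $j+1$, then no marking has $q_i$ at position $j$. This gives the following.

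**Observation 1.**

(a) *A non-empty word is $n$-good iff its there-run is accepting and $n$-timely and it has no accepting $n$-timely here-run. In particular, the $n$-good words form an effectively regular language, so membership in the spectrum is decidable.*

(b) *A here-run that is $i$-busy at some cut of an $i$-stretch of the there-run stays $i$-busy up to the end of that stretch.*

Tracking all here-runs at once would take space $O(n^{k-1})$ for $k\ge2$, and would not decide non-emptiness of the spectrum for $k=1$. To do better, we slow words down as much as possible. At each place, either the word can be slowed down without limit, or some deadline of the there-run is nearly exhausted. In both cases, the here-runs lose a degree of freedom.

Slowing down needs care, because inserted letters give the here-runs new choices. A *path* on a word $u$ is a run that may start in any state. It *frees* $i$ if it is $i$-free at some cut of $u$. Its *profile* consists of its first state, the set of indices it frees and its last state. The *type* $\theta(u)$ is the set of profiles of all paths of $\mathfrak A$ and $\mathfrak B$ on $u$, where the two state sets are taken to be disjoint. Since $\theta(u)$ and $\theta(v)$ determine $\theta(uv)$, the types form a finite semigroup.

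**Lemma 1 (Padding).** *One can compute $c\ge2$ and, for each $u\in\Sigma^c$, a factorization $u=xyz$ with $y$ non-empty, such that:*

(a) *From any state of $\mathfrak A$, the words $x$ and $xy$ lead to the same state.*

(b) *Let $n\ge c$ and $m>2c$. In any accepting $n$-timely here-run on a word $v\,xy^mz\,v'$, the path on $xy^mz$ can be replaced by a path on $u$ with the same profile, so that the result is an accepting $n$-timely here-run on $vuv'$.*

We fix $c$ and these factorizations, and let $K=2c^2$. Note that $K\ge4c$.

**Definition 3 (Certificate).** An occurrence of $u=xyz\in\Sigma^c$ in a word is a *gate* if the there-run frees every index on its part $y$. A here-run *passes* a set $G$ of gates if it frees every index on every $u\in G$.

An *$n$-certificate* is a non-empty word $w$ with a set $G$ of non-overlapping gates such that the there-run is accepting and $n$-timely, and no accepting $n$-timely here-run passes $G$.

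A stretch of the there-run is *tight* if it has more than $n-K$ cuts. The certificate is *dense* if any $2c$ consecutive cuts include a cut of a gate in $G$ or of a tight stretch.

**Lemma 2 (Normal form).** *For $n\ge K$, the following are equivalent: (i) $n$ is in the spectrum; (ii) there is a dense $n$-certificate; (iii) there is an $n$-certificate.*

With one rule, the tight stretches are disjoint and can be resized independently.

**Proposition 4.** *The spectrum of a $1$-system is ultimately periodic, with a computable threshold and period.*

With more rules, the normal form lets us discard one of the $k$ waiting times at regular intervals.

**Proposition 5.** *The spectrum of a $k$-system is in $\mathrm{NSPACE}(\log n)$ if $k=2$, and in $\mathrm{NSPACE}(n^{k-2})$ if $k\ge3$.*

## 5 Related Work

Recent work on MEL concerns its implementation (Becker et al. 2026) and its reduction to logic programs (Diéguez et al. 2026). Bozzelli and Pearce (2015) settle the complexity of the non-metric logic, and Wałęga et al. (2021) study decidability of DatalogMTL under stable models. To our knowledge, the set of feasible values of a time bound has not been studied under equilibrium semantics. The form of Theorem 1 is modeled on the characterization of first-order spectra by Jones and Selman (1974).

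Unknown time bounds are well studied in monotonic settings. In parametric LTL (Alur et al. 2001), bounds on eventualities can be increased without losing models, and the existence of suitable bounds is decidable. For parametric timed automata (Alur et al. 1993) over discrete time with one parameter, reachability is decidable with two parametric clocks (Bundala and Ouaknine 2017; Göller and Hilaire 2021) and undecidable with three (Beneš et al. 2015). André et al. (2020) ask whether changing a parameter preserves the untimed language. Such automata can test a clock for equality with the parameter. A deadline rule only states an upper bound, and lower bounds arise from minimality alone.

Our proofs borrow several ideas. Describing equilibrium models by two automata follows Cabalar and Demri (2011), and Proposition 2 uses the saturation technique of Eiter and Gottlob (1995). Automata with busy states are a variant, with several counters, of the desert automata of Bala (2004) and Kirsten (2005). Gates resemble the stabilization of idempotents used in that theory. Its limitedness problem asks whether some bound exists, whereas Lemma 1 must preserve the exact bound $n$.

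Storing counters as offsets within a period is standard for parametric timed automata. Detecting one-sided errors through a conserved sum is known from lossy counter machines (Schnoebelen 2010). Keeping only minimal configurations is the antichain method of De Wulf et al. (2006). The best schedule in Theorem 2 is an instance of the representation theorem for semiorders of Scott and Suppes (1958).

## 6 Conclusion

We have characterized the sets of feasible deadlines in MEL over finite strict traces, for any number of rules sharing one deadline. With one rule, all feasible deadlines can be computed. With two rules and unit steps, no algorithm can tell whether trying later and later deadlines will ever succeed. When the deadline is the only time bound, relaxing it is always safe, provided that the plan may be rescheduled.

Our upper bounds do not cover infinite traces, where the here-runs also carry an acceptance condition. We also leave open whether feasibility remains decidable for temporal theories when each rule has its own unknown deadline.

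## Appendix A Proofs

We repeatedly use the fact that languages of finite words definable in monadic second-order logic (MSO) are effectively regular (Büchi 1960).

**Proof of Theorem 1.** Propositions 1, 4 and 5 show that every spectrum lies in the stated class. Propositions 3 and 2 realize every set in that class by a plain theory. For $k=1$, Proposition 4 provides a threshold $n_0$ and a period $\pi$, and Observation 1(a) determines the members below $n_0+\pi$. ∎

**Proof of Corollary 1.** For one rule, both properties can be read off the finite description of the spectrum. For two rules, the problems lie in $\Sigma^0_1$ and $\Pi^0_1$ by Proposition 1 and Observation 1(a).

For hardness, we reduce from the halting problem for two-counter machines, which is $\Sigma^0_1$-complete (Minsky 1967). Given such a machine, let $S$ be the set of even $n$ such that it halts without any counter exceeding $n$. One can compute a $2$-machine, as defined in the proof of Proposition 3, that accepts $S$. That proof and Proposition 2 are effective, so one can compute a plain theory with two rules and spectrum $S$. If the machine does not halt, then $S$ is empty and hence upward closed. Otherwise, $S$ is non-empty and not upward closed. ∎

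**Proof of Corollary 2.** The ultimately periodic sets form a Boolean algebra. The space classes are closed under union and intersection, and also under complement (Immerman 1988; Szelepcsényi 1988). The powers of two separate $k=1$ from $k=2$. On binary inputs of length $m$, the classes for $k=2,3,4,\dots$ become nondeterministic space $O(m),O(2^m),O(2^{2m}),\dots$. These are strictly increasing by the nondeterministic space hierarchy theorem. ∎

**Proof of Theorem 2.** The satisfaction of temporal formulas does not depend on $\tau$. Hence whether $(\langle\mathbf H,\mathbf T\rangle,\tau)$ is a model of $\Theta(n)$ depends on $n$ and $\tau$ only through the set of pairs $a\le b$ with $\tau(b)-\tau(a)\le n$.

*Part 1.* Let $f(r)=r+\lfloor r/(n+1)\rfloor$. This function is strictly increasing, with $f(0)=0$ and $f(r+n+1)=f(r)+n+2$. So $r'-r\le n$ iff $f(r')-f(r)\le n+1$. If $(\mathbf T,\tau)$ is an equilibrium model of $\Theta(n)$, then $(\mathbf T,f\circ\tau)$ is therefore one of $\Theta(n+1)$.

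*Part 2.* A *window* of $\mathbf T$ is an interval $[a..b]$ such that, for some $i$, the total trace satisfies $\alpha_i$ at $a$, and $b$ is the first state from $a$ on where it satisfies $\beta_i$. A pair $a\le b$ is *covered* if $a=b$ or both states lie in one window. We claim that $\mathbf T$ is a plan for some $n$ iff the following conditions hold.

- (C1) The total trace satisfies $\Gamma$ and all formulas $\Box(\alpha_i\to\Diamond\beta_i)$.
- (C2) There is no $\mathbf H<\mathbf T$ such that $\langle\mathbf H,\mathbf T\rangle$ satisfies $\Gamma$ and, whenever it satisfies some $\alpha_i$ at $a$, it satisfies $\beta_i$ at some $b\ge a$ with $(a,b)$ covered.

Both conditions are MSO-definable, so the claim proves Part 2.

Let $(\mathbf T,\tau)$ be an equilibrium model of $\Theta(n)$. Then (C1) holds, and $\tau(b)-\tau(a)\le n$ for all covered pairs. A trace $\mathbf H$ violating (C2) would thus contradict minimality.

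Conversely, assume (C1) and (C2). It suffices to find $n$ and $\tau$ such that $\tau(b)-\tau(a)\le n$ holds exactly for the covered pairs. Then (C1) makes $(\mathbf T,\tau)$ a model, and (C2) makes it minimal.

We choose rationals $0=r_0<r_1<\dots<r_{\lambda-1}$ such that $r_b-r_a<1$ for covered pairs and $r_b-r_a>1$ for all other pairs $a<b$. Given $r_0,\dots,r_{b-1}$, let $a$ be least such that $(a,b)$ is covered. For $a'\le b$, the pair $(a',b)$ is then covered iff $a'\ge a$. So we need

$$r_b>r_{b-1},\qquad r_b>r_{a-1}+1\ \text{ if }a>0,\qquad r_b<r_a+1\ \text{ if }a<b.$$

These bounds are compatible. Indeed, $r_{a-1}<r_a$ when $0<a<b$, and if $a<b$ then $(a,b-1)$ is covered, so $r_{b-1}<r_a+1$. Finally, let $n$ be a common denominator of the $r_j$ and put $\tau(j)=nr_j$.

For the last assertion, Part 2 decides whether the spectrum is empty. If it is not, testing $n=0,1,\dots$ by Proposition 1 and Observation 1(a) finds its least element. ∎

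**Proof of Proposition 1.** Let $\Sigma=(2^{\mathcal A}\cup\{\mathit{idle}\})\times2^M$ and let $t$ be the second projection. The *record* of a timed HT-trace is the sequence of $\tau(\lambda-1)+1$ sets of marks that has $p_i$ at position $\tau(j)$ iff $\alpha_i$ holds at $j$, has $q_i$ at position $\tau(j)$ iff $\beta_i$ holds at $j$, and has no other marks. The *code* of a total trace $(\mathbf T,\tau)$ is the word whose first component is $T_j$ at position $\tau(j)$ and $\mathit{idle}$ elsewhere, and whose second component is its record.

Let $E$ consist of

- all pairs of a non-empty word that is not the code of a total model of $\Gamma$ and its empty marking, and
- all pairs $(w,\mu)$ such that $w$ is the code of some $(\mathbf T,\tau)$ and $\mu$ is the record of a model $(\langle\mathbf H,\mathbf T\rangle,\tau)$ of $\Gamma$ with $\mathbf H<\mathbf T$.

In the second case, $\mu$ is a marking of $w$ by persistence. For a fixed formula, the satisfaction clauses quantify over non-idle positions and compare their distances with constants. Representing $\mathbf H$ by set variables, we see that $E$ is MSO-definable.

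The empty marking is always $n$-timely, so every $n$-good word is the code of a total model of $\Gamma$. Moreover, $(\langle\mathbf H,\mathbf T\rangle,\tau)$ satisfies the deadline rules for $n$ iff both its own record and that of $(\mathbf T,\tau)$ are $n$-timely. Hence the $n$-good words are exactly the codes of the equilibrium models of $\Theta(n)$. ∎

**Proof of Proposition 2.** Take a complete deterministic automaton for $E$ with initial state $s_0$ and transition function $\delta$. We use an atom $l_\sigma$ for each $\sigma\in\Sigma$, atoms $a$ and $\bar a$ for each $a\in M$, an atom $e_s$ for each state $s$, and an atom $\mathit{ok}$. Let $\alpha_i=p_i$ and $\beta_i=q_i$. For $X\subseteq t(\sigma)$, put

$$B_{\sigma,X}=l_\sigma\wedge\bigwedge_{a\in X}a\wedge\bigwedge_{a\in t(\sigma)\setminus X}\bar a.$$

The theory $\Gamma$ consists of (2) and the following rules, each preceded by $\Box$:

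$$\begin{array}{ll}
\top\to\bigvee_\sigma l_\sigma,\qquad l_\sigma\wedge l_{\sigma'}\to\bot & (\sigma\ne\sigma')\\
l_\sigma\to a\vee\bar a & (a\in t(\sigma))\\
l_\sigma\wedge a\to\bot,\qquad l_\sigma\wedge\bar a\to\bot & (a\notin t(\sigma))\\
\mathsf I\wedge B_{\sigma,X}\to e_{\delta(s_0,(\sigma,X))},\qquad \bullet e_s\wedge B_{\sigma,X}\to e_{\delta(s,(\sigma,X))} & (X\subseteq t(\sigma))\\
\mathsf F\wedge e_s\to\mathit{ok} & (s\text{ rejecting})\\
\circ\mathit{ok}\to\mathit{ok},\qquad\neg\mathit{ok}\to\bot,\qquad\mathit{ok}\to e_s & (\text{all }s)\\
\mathit{ok}\wedge l_\sigma\to a,\qquad\mathit{ok}\wedge l_\sigma\to\bar a & (a\in t(\sigma)).
\end{array}$$

The total models of $\Gamma$ are exactly the traces $\mathbf T^w$ for $w\in\Sigma^+$, with $\tau(j)=j$. Here $T^w_j$ consists of $l_{w_j}$, $\mathit{ok}$, all $e_s$, and $a,\bar a$ for $a\in t(w_j)$. Such a trace satisfies the deadline rules iff $t(w)$ is $n$-timely. Assume that it does. We show that $\mathbf T^w$ fails to be minimal iff some $n$-timely $\mu$ has $(w,\mu)\in E$.

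Let $\mathbf H<\mathbf T^w$ give a model of $\Theta(n)$, and put $\mu_j=H_j\cap M$. Then $\mu$ is an $n$-timely marking of $w$. By the first two lines, $B_{w_j,\mu_j}$ holds at each $j$. So $H_j$ contains $e_s$ for the state $s$ that the automaton reaches on $(w,\mu)$ after position $j$. If the last of these states were rejecting, then $\mathit{ok}$ would hold in the last state of $\mathbf H$, and hence everywhere. This would force $\mathbf H=\mathbf T^w$. Therefore $(w,\mu)\in E$.

Conversely, let $(w,\mu)\in E$ with $\mu$ $n$-timely. Let $H_j$ consist of $l_{w_j}$, the marks in $\mu_j$, the atoms $\bar a$ for $a\in t(w_j)\setminus\mu_j$, and $e_s$ for the state $s$ reached after position $j$. This satisfies all rules. In particular, $\neg\mathit{ok}\to\bot$ holds because $\mathit{ok}$ is true throughout $\mathbf T^w$. Since $\mathit{ok}\notin H_0$, we have $\mathbf H<\mathbf T^w$. ∎

**Proof of Proposition 3.**

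*Case $k=1$.* Let $S$ be ultimately periodic, let $\Sigma=2^M$, and let $t$ be the identity. Let $w^{(m)}$ be the word of length $m+2$ with $p_1$ exactly at position $0$ and $q_1$ exactly at positions $m$ and $m+1$. The language $R=\{w^{(m)}\mid m\in S\}$ is regular. Let $E$ contain each non-empty word outside $R$ with the empty marking, and each $w^{(m)}\in R$ with the marking that omits only the $q_1$ at position $m$. Words outside $R$ are not $n$-good, and $w^{(m)}\in R$ is $n$-good iff $m\le n<m+1$. So the spectrum is $S$.

*Case $k\ge2$: machines.* A *$k$-machine* has a nondeterministic finite control and finitely many counters, among them $z_2,\dots,z_k$. It also has memory cells, indexed by tuples in $\mathbb N^{k-1}$, that hold symbols from a finite set. On input $n$, the counters range over $[0..n]$ and start at $0$. Each transition carries one of the following instructions:

- increment or decrement a counter, which blocks if the range would be left;
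- test $z=0$ or $z=n$ for a counter $z$, which blocks if the test fails;
- *write* a symbol to the cell with address $(z_2,\dots,z_k)$;
- *check* that this cell holds a given symbol, which blocks if it does not.

The machine accepts by reaching a final control state with all counters at $0$. We require it to be *well-behaved*: whenever a computation attempts a write or a check, $z_2+\dots+z_k=n$, and a cell to be checked has been written before.

Every set in the class for $k$ is accepted by a $k$-machine. Note first that negated tests can be simulated by a decrement and an increment. For $k=2$, nondeterministic logarithmic space coincides with acceptance by nondeterministic two-way multihead automata (Hartmanis 1972). On input $1^n$, their heads are counters, and no memory is needed.

For $k\ge3$, let $\kappa=k-2$ and simulate the Turing machine directly. One counter holds the input head. The position of the work head is a $\kappa$-digit number in base $\lfloor n/\kappa\rfloor+1$, held in $z_3,\dots,z_k$, and $z_2$ is adjusted to make the sum $n$. This gives at least $(n/\kappa)^\kappa$ cells, which suffices by tape compression. An initial pass writes blanks to all of them.

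Fix a $k$-machine. Give each counter $z$ a partner $\bar z$ that starts at $n$ and changes in the opposite direction, and replace each test $z=n$ by $\bar z=0$. We call counters and partners *registers*.

*The system.* We consider words $F_0F_1\dots F_h\#$ in which each *frame* $F_j$ is a non-empty block whose first and last letters are flagged. In each frame, exactly one letter carries a *pebble* for register $r$. We write $v_j(r)$ for its offset in $F_j$, counted from $0$. For $j<h$, the first letter of $F_j$ also names a transition $\iota_j$, whose instruction changes $r$ by $\Delta_j(r)\in\{-1,0,1\}$. Such a word is *well-formed* if

- $\iota_0,\dots,\iota_{h-1}$ lead from the initial control state to a final one;
- the pebbles of all counters $z$ are on the first letter in $F_0$ and in $F_h$, and those of all partners $\bar z$ are on the last letter in $F_0$;
- $v_j(r)=0$ whenever $\iota_j$ tests $r=0$, and $v_j(r)+\Delta_j(r)$ is an offset of $F_j$ for all $j<h$ and all $r$.

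The map $t$ puts $p_1$ on the first letter and $q_1$ on the last letter of each frame. It puts all $p_i,q_i$ with $i\ge2$ on every letter, including $\#$. The language $E$ contains every non-empty word that is not well-formed, with the empty marking. It contains every well-formed word with each of the following markings, which have no marks besides those listed.

- **(E1)** The mark $p_2$ is on the first letter of a frame, and $q_2$ is on the letter following that frame.
- **(E2)** For some $j<h$ and some $r$, the mark $p_2$ is at offset $v_j(r)+\Delta_j(r)$ of $F_j$, and $q_2$ is at offset $v_{j+1}(r)$ of $F_{j+1}$.
- **(E3)** For some $j<l$, the transition $\iota_j$ writes a symbol and $\iota_l$ checks a different symbol. For each $i\in[2..k]$ and $m\in[j..l]$, a position $a_{i,m}$ in $F_m$ is chosen. For $m\in\{j,l\}$, it is the position of the pebble of $z_i$. Whenever $m\in(j..l)$ and $\iota_m$ is a write, $a_{i,m}$ lies strictly to the right of the pebble of $z_i$ for some $i$. The mark $p_i$ is at $a_{i,m}$ for $m<l$, and $q_i$ is at $a_{i,m}-1$ for $m>j$.

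These conditions are MSO-definable, so $E$ is regular.

*Correctness.* Only well-formed words can be $n$-good, so let $w$ be well-formed. Its full marking is $n$-timely iff all frames have at most $n+1$ letters. No marking (E1) is $n$-timely iff all frames have at least $n+1$ letters. We may therefore assume that all frames have exactly $n+1$ letters.

The two marks in (E2) are then at distance $n+1+v_{j+1}(r)-v_j(r)-\Delta_j(r)$. So no marking (E2) is $n$-timely iff

$$v_{j+1}(r)\ge v_j(r)+\Delta_j(r)\quad\text{for all }j<h\text{ and all }r.\tag{5}$$

Under (5), the sum $v_j(z)+v_j(\bar z)$ never decreases. It equals $n$ for $j=0$ and is at most $n$ for $j=h$. Hence (5) holds iff it holds with equality throughout.

In (E3), the request at $a_{i,m}$ is first answered at $a_{i,m+1}-1$. So such a marking is $n$-timely iff, for every $i$, the offset of $a_{i,m}$ is non-increasing in $m$.

Suppose that $w$ encodes an accepting computation on input $n$. Then (5) holds. If a marking (E3) were $n$-timely, the address in $F_l$ would be componentwise at most the address in $F_j$. Both sum to $n$, so they would be equal, and all offsets of the $a_{i,m}$ would be constant in $m$. Every write in between would then use a different address, and $\iota_l$ would block. This is impossible, so $w$ is $n$-good.

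Conversely, let $w$ be $n$-good. By equality in (5), the pebbles show the true register values, and no counter instruction blocks. Suppose that some check blocks, and let $\iota_l$ be the first one, with address $b=(b_2,\dots,b_k)$. Since the machine is well-behaved, there is a last earlier write $\iota_j$ to $b$, and it wrote a different symbol. Each write in between has an address $b'\ne b$ with the same sum, so $b_i>b'_i$ for some $i$. Placing every $a_{i,m}$ at offset $b_i$ gives an $n$-timely marking (E3), a contradiction. Hence the machine accepts $n$. ∎

**Proof of Lemma 1.** Color each pair of cuts of a word by the type of the factor between them. By Ramsey's theorem, there is a computable $c\ge2$ such that every $u\in\Sigma^c$ has $2k+4$ cuts whose pairs all have the same color $e$. Then $ee=e$, and with $r=k+1$ we can write

$$u=u'\,u_{-r}\cdots u_{-1}\,u_0\,u_1\cdots u_r\,u'',$$

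where all $u_j$ are non-empty and have type $e$. Let $y=u_0$, and let $x$ and $z$ be the parts before and after it. Part (a) holds because $\theta(u_{-1}u_0)=\theta(u_{-1})$ and $\mathfrak A$ is deterministic.

For (b), let $\rho'$ be the given path on $xy^mz$. The *$i$-head* of a path is the number of cuts before its first $i$-free cut. Its *$i$-tail* is the number of cuts after its last $i$-free cut. If the path does not free $i$, both equal its total number of cuts.

Since $r>k$, there is $a\in\{-r,\dots,-1\}$ such that, for no $i$, the first $i$-free cut of $\rho'$ lies strictly inside $u_a$. Likewise, there is $b\in\{1,\dots,r\}$ such that no last $i$-free cut lies strictly inside $u_b$. Split both words into five pieces:

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $xy^mz$ | $u'u_{-r}\cdots u_{a-1}$ | $u_a\cdots u_{-1}y^c$ | $y^{m-2c}$ | $y^cu_1\cdots u_b$ | $u_{b+1}\cdots u_ru''$ |
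| $u$ | the same | $u_a$ | $u_{a+1}\cdots u_{b-1}$ | $u_b$ | the same |

All entries in columns 2 to 4 have type $e$. Define a path $\rho$ on $u$ by keeping $\rho'$ on pieces 1 and 5, and replacing it on each of the other pieces by a path with the same profile. Then $\rho$ and $\rho'$ have the same profile.

We show that no $i$-head grows. This is clear if $\rho'$ does not free $i$. Otherwise, consider the first piece on which it frees $i$.

- If this is piece 1, the head is unchanged.
- If it is piece 2, then by the choice of $a$ the first $i$-free cut of $\rho'$ is at or after the end of $u_a$. The path $\rho$ frees $i$ on $u_a$, so it does so no later.
- If it is a later piece, the head of $\rho'$ is at least $c$. The head of $\rho$ is at most $|u|=c$.

By symmetry, no $i$-tail grows.

Now substitute $\rho$ for $\rho'$ in the whole run, which stays accepting. A stretch of the new run that contains neither end cut of $u$ is either an old stretch or lies strictly inside $u$. In the latter case, it has fewer than $c\le n$ cuts. Every other stretch arises from an old one by replacing a head or a tail of $\rho'$ by that of $\rho$. So the new run is $n$-timely. ∎

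**Proof of Lemma 2.** We first describe how replacing a factor $u=xyz$ by $xy^mz$, with $m\ge1$, affects the there-run. By Lemma 1(a), the run merely repeats its loop on $y$.

- If the loop does not free $i$, the $i$-stretch containing it gains $(m-1)|y|$ cuts, and the other $i$-stretches keep their size.
- If the loop frees $i$, all old $i$-stretches keep their size. Each new $i$-stretch lies between corresponding $i$-free cuts of two consecutive copies of $y$, and so has fewer than $c$ cuts.

*(i) implies (ii).* Cut an $n$-good word into blocks of length $c$ and a shorter remainder. We process the blocks from left to right, keeping the word $n$-good. If the current block $u=xyz$ is a gate, we put it into $G$.

Otherwise, the loop on $y$ fails to free some index. Hence there is a largest $m\ge1$ for which replacing $u$ by $xy^mz$ keeps the there-run $n$-timely. By maximality, some stretch containing all cuts of $y$ currently has $s$ cuts with $s+m|y|>n$.

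- If $m>2c$, we make the replacement. The word stays $n$-good by Lemma 1(b), and that stretch now has more than $n-c$ cuts.
- If $m\le2c$, we leave the block unchanged. Then $s>n-2c^2=n-K$.

In both cases, all cuts of the middle part, $y^m$ or $y$, lie in a tight stretch. Later steps neither change the there-run on this block nor shorten any stretch.

In the final word, all cuts of the middle parts thus belong to gates in $G$ or to tight stretches. Fewer than $2c$ consecutive cuts lie outside the middle parts. Since the word is $n$-good, it forms a dense certificate with $G$.

*(ii) implies (iii)* is trivial.

*(iii) implies (i).* Let $(w,G)$ be an $n$-certificate. Replace each gate $xyz$ in $G$ by $xy^mz$, where $m=n+2c$. By the description above, the there-run stays accepting and $n$-timely. Suppose that the new word has an accepting $n$-timely here-run. This run frees every index on each padded factor, since that factor has more than $n$ cuts. Applying Lemma 1(b) to these factors one by one gives an accepting $n$-timely here-run on $w$ that passes $G$, a contradiction. So the new word is $n$-good. ∎

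**Proof of Proposition 4.** Let $\Sigma_0=\{\sigma\in\Sigma\mid q_1\notin t(\sigma)\}$. For each type, the words in $\Sigma_0^+$ of that type form a regular language, so their lengths form an ultimately periodic set. Compute a common threshold $\ell\ge1$ and a common period $\pi$ for these sets. Let $n,n'\ge\ell+3K$ be congruent modulo $\pi$, with $n$ in the spectrum. It suffices to show that $n'$ is in the spectrum.

By Lemma 2, there is a dense $n$-certificate $(w,G)$. Below, "tight" always refers to this certificate. We have:

(†) Any $4c$ consecutive cuts of $w$ that avoid all tight stretches include all cuts of some gate in $G$.

Indeed, the middle $2c$ cuts include a cut of such a gate, and a gate has $c+1$ cuts. Since $k=1$, the stretches of the there-run are disjoint. Every gate contains a free cut, so by (†) the stretches that are not tight have fewer than $4c$ cuts.

The *core* of a tight stretch $[g..h]$ is the factor between cuts $g+K$ and $h-K$. It is a word over $\Sigma_0$ of length at least $n-3K\ge\ell$. It shares no cut with a gate, because every cut of a gate is within distance $c$ of a free cut.

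Replace each core by a word over $\Sigma_0$ of the same type whose length differs by $n'-n$. This is possible because the new length is at least $n'-3K\ge\ell$. Call the result $w'$. Its there-run is unchanged outside the cores and busy throughout them. Hence that run is accepting and $n'$-timely, and the members of $G$ are still gates. We show that $(w',G)$ is an $n'$-certificate, which completes the proof by Lemma 2.

Suppose that an accepting $n'$-timely here-run $\rho'$ on $w'$ passes $G$. Replace its paths on the new cores by paths on the old cores with the same profiles. This gives an accepting here-run $\rho$ on $w$ that passes $G$ and agrees with $\rho'$ outside the cores. We obtain a contradiction by showing that every stretch $X$ of $\rho$ has at most $n$ cuts.

Since $\rho$ passes $G$, (†) implies that $X$ contains no $4c$ consecutive cuts outside the tight stretches. If $X$ meets no tight stretch, then $|X|<4c\le n$. Otherwise, let $[g..h]$ be the last tight stretch that it meets. By Observation 1(b), we have $h\in X$. Moreover, $X$ ends before $h+4c$.

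- If $X$ starts after $g+K$, then $|X|<h-g-K+4c\le n$.
- Otherwise, $\rho$ is busy on the whole core of $[g..h]$, and so is $\rho'$ on the new core. Let $X'$ be the stretch of $\rho'$ containing that new core. It ends at the cut corresponding to the end of $X$, so it contains the last cut of the resized tight stretch. The latter has more than $n'-K$ cuts, and $|X'|\le n'$. Hence $X'$ contains fewer than $K$ cuts before that stretch, and does not reach the previous core. Thus $X$ and $X'$ differ only in the length of one core, and $|X|=|X'|-(n'-n)\le n$. ∎

**Proof of Proposition 5.** The finitely many $n<K$ are handled by a table, so let $n\ge K$.

*Configurations.* A *configuration* is a pair $(s,d)\in Q\times[0..n]^k$. It has a step to $(s',d')$ on a letter if $\mathfrak B$ has a transition from $s$ to $s'$ on that letter and, for each $i$, we have $d'_i=d_i+1$ if $s'$ is $i$-busy and $d'_i=0$ otherwise. The $n$-timely here-runs correspond to the sequences of steps from the initial state with $d=0$.

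We order configurations with the same state componentwise. Steps are monotone: if $\gamma\le\eta$ and $\eta$ has a step to $\eta'$, then $\gamma$ has a step on the same letter to some $\gamma'\le\eta'$.

*Checkpoints.* Let $w$ be a word with an accepting $n$-timely there-run, and let $G$ be a set of non-overlapping gates. The *checkpoints* are cut $0$ and the following cuts, each with a *filter* on configurations:

- the last cut of each gate in $G$, with the filter "$d_i\le c$ for all $i$";
- the first cut of each tight $i$-stretch, with the filter "$d_i\le K$".

An $n$-timely here-run on $w$ obeys the filters of the first kind iff it passes $G$. It always obeys those of the second kind. Indeed, if $d_i>0$ at the first cut of a tight $i$-stretch $[g..h]$, then Observation 1(b) gives $d_i+h-g\le n$, while $h-g\ge n-K$.

Let $U_j$ be the upward closure of the set of configurations reachable at cut $j$ while obeying all filters up to and including $j$. Then $(w,G)$ is a certificate iff $U_{|w|}$ contains no configuration with an accepting state. Steps are monotone and filters are downward closed. So later sets can be computed from $U_j$, or from its minimal elements, together with the letters and filters that follow. We also have:

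(‡) At each checkpoint $j$, there is an index $i$ such that $d_i\le K$ in all minimal elements of $U_j$.

In a dense certificate, each checkpoint $j$ is followed within $2n$ letters by another checkpoint or by the end of the word. To see this, suppose that the cuts $j+n+1,\dots,j+n+2c$ exist. One of them lies in a tight stretch, which starts after $j$, or in a gate of $G$, which ends by $j+n+3c\le j+2n$.

*The algorithm.* We guess a non-empty word from left to right, together with its gates in $G$ and the beginnings of its tight stretches. A finite control and $k$ counters bounded by $n$ verify these guesses and verify that the there-run is accepting and $n$-timely. We reject if more than $2n$ letters pass without a checkpoint. We accept if $U_{|w|}$ contains no accepting state. An accepting computation yields a certificate, and a dense certificate yields an accepting computation. By Lemma 2, the algorithm is correct. It remains to maintain the sets $U_j$ within the space bound.

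*Case $k\ge3$.* We store $U_j$ only at checkpoints. With $i$ as in (‡), this set is determined by its slices for fixed $s\in Q$ and fixed $d_i\in[0..K]$. Fixing $k-3$ further coordinates leaves an upward closed subset of $[0..n]^2$. Its boundary is a monotone lattice path, which takes $2(n+1)$ bits. Hence $O(n^{k-2})$ bits describe $U_j$.

We also store the at most $2n$ letters up to the next checkpoint or the end of the word. Membership in the next set $U_{j'}$ is then a reachability question in a graph of size polynomial in $n$. It can be decided deterministically in additional space $O(\log^2n)$ (Savitch 1970). With these tests, we write down the description of $U_{j'}$, or perform the final check, in total space $O(n^{k-2})$.

*Case $k=2$.* We store the minimal elements of $U_j$ and update them after each letter. It suffices to bound their number by a constant. At a checkpoint, there are at most $|Q|(K+1)$ of them by (‡).

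We claim that the configurations reachable from any one configuration of a run, on a word $v$ with $|v|\le n$, have at most $N=|Q|(4|Q|+2)$ minimal elements. Applying the claim twice then bounds the number of minimal elements between checkpoints by $|Q|(K+1)N^2$.

To prove the claim, fix a last state, and choose one path on $v$ for each minimal configuration with that state. Distinct such configurations differ in both coordinates. So at most one of the paths fails to free index 1, and at most one fails to free index 2. Each remaining path has a last 1-free cut $a$ and a last 2-free cut $b$, and it ends with $d=(|v|-a,|v|-b)$.

Suppose that more than $4|Q|$ paths remain. By symmetry, we may assume that $r>2|Q|$ of them have $a\le b$. Number these $\rho_1,\dots,\rho_r$ by increasing $a$. Their last configurations are incomparable, so

$$a_1<\dots<a_r\le b_r<\dots<b_1.$$

Two of them, $\rho_j$ and $\rho_l$ with $j<l$, have the same state at cut $a_r$ and agree on whether they have freed index 2 by that cut. Follow $\rho_l$ up to $a_r$ and $\rho_j$ afterwards.

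The new path is 1-busy at the same cuts as $\rho_l$, so $d_1$ stays at most $n$. Up to $a_r$, its value $d_2$ is also that of $\rho_l$. If both paths have freed index 2 by $a_r$, then $d_2\le|v|\le n$ from then on. If neither has, then $d_2$ continues as on $\rho_j$. So the new path is a legal sequence of steps. It ends with $d=(|v|-a_l,|v|-b_j)$, strictly below the last configuration of $\rho_j$. This contradicts minimality and proves the claim. ∎
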